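# Minimizing a convex function to within the volume of its outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary overwrites the values of a convex function on a set of volume $V$. We ask how much of the domain must remain better than the point returned by an efficient algorithm.

The answer is $\Theta(V)$, with constants independent of the dimension. For every convex function from the $d$-dimensional unit ball to $[0,1]$, we find in time $\mathrm{poly}(d,1/\delta)$ a point that is beaten by more than $\delta$ only on a set of volume $O(V)$. No smoothness or strong convexity is assumed. The main tool is a Markov chain for log-concave measures that keeps constant conductance, on all sets somewhat larger than the corrupted one, when the corrupted mass is a constant fraction of the target. It also gives a sampler with dimension-free error.

## 1 Introduction

Convex functions can be minimized in polynomial time from their values, and much work has studied what survives when those values are wrong. De, Khanna, Li and Nikpey [5] introduced the *outlier noise* model, in which the values are arbitrary on an unknown set whose volume is at most that of a ball of radius $K$. For $\alpha$-strongly convex, $\beta$-smooth functions, with $\kappa=\beta/\alpha$, they proved the following.

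**Theorem 1.1** ([5])**.** *If $d\ge100\log(\kappa+1)$, a point within distance $O(K\sqrt\kappa)$ of the minimizer can be found efficiently. No algorithm guarantees a distance of smaller order.*

Here the adversary is charged in volume, while the algorithm is judged by distance. The conversion needs a condition number and can lose a great deal. For $f(x)=\alpha x_1^2/2+\beta\sum_{i\ge2}x_i^2/2$, the point $K\sqrt\kappa\,e_2$ meets the guarantee, yet the points better than it fill $\kappa^{(d+1)/2}$ times the corrupted volume. We therefore judge both sides by volume:

> *If a volume $V$ is corrupted, can an efficient algorithm beat all but a volume $O(V)$ of the domain?*

**The model.** Let $\mathcal B$ be the unit ball of $\mathbb R^d$ and let $f:\mathcal B\to[0,1]$ be convex. We may query a Borel function $\hat f:\mathcal B\to\mathbb R$, fixed in advance, and we know a bound $V$ on the volume of $\{\hat f\ne f\}$. Algorithms use real arithmetic and exact uniform and Gaussian samples. The quality of an output $x$ is
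$$\operatorname{rank}_\delta(x)=\operatorname{vol}\{z\in\mathcal B:\ f(z)<f(x)-\delta\}.$$

**Our results.** A short construction shows what must be lost.

**Theorem 1.2** (Lower bound; see Theorem 3.1)**.** *For small $\delta$, every algorithm has rank at least $V/3$ with probability at least $1/2$ on some input.*

The main result matches this up to an absolute constant.

**Theorem 1.3** (Algorithm; see Theorem 5.2)**.** *There is an absolute constant $C$ such that a point with $\operatorname{rank}_\delta\le CV$ can be found, with probability $0.97$, in time $\mathrm{poly}(d,1/\delta)$.*

For the functions of [5], the slack $\delta$ can be removed (Corollary 5.3). Rank $O(V)$ then implies the distance bound of Theorem 1.1, because the sublevel set through $x$ contains a ball of radius $\|x-x^*\|/\sqrt\kappa$.

We also sample from log-concave measures with total variation error $O(\eta\log(1/\eta))$, where $\eta$ is the ratio of the corrupted mass to the mass of the target (Theorem 5.1). The tolerated $\eta$ is an absolute constant.

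**Our techniques.** With unlimited queries, one could return a random point of a sublevel set of $\hat f$ of volume $100V$. The difficulty is to find that set. Random walks are the usual tool, but they can be blocked cheaply. The ball walk in a unit cube takes steps of length $O(1/\sqrt d)$, so corrupting a slab of volume $O(1/\sqrt d)$ stops it. More generally, a union bound over the steps of a walk loses a factor equal to the number of steps.

We build a chain of constant conductance by induction on scale, using two operations.

The first passes from one scale to the next. It costs a constant factor in queries, and it multiplies by a constant the mass that the adversary can trap. Over logarithmically many scales, this alone would lose a polynomial factor.

The second operation repairs the loss. It descends $k$ scales, temporarily enlarging the sublevel set so that the traps are diluted. It uses a more reliable chain at the bottom, and returns through the less reliable chains above. Small-set expansion shows that the enlargement needed at each scale has bounded expected logarithm, so the repair costs only $2^{O(k)}$. A recursion in which $k$ is both halved and doubled then gives polynomial cost and constant loss.

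**Prior work on noisy convex optimization.** Noise of bounded magnitude is studied in [1, 15, 16], and a budget on corrupted answers in [13]. These models do not cover a fixed region of arbitrary errors. A discrete counterpart of outlier noise, for search in ordered sets, appears in [6]. Gaitonde and Mossel [9] recover the stationary law of a Markov chain corrupted on a small set of states, with bounds that depend on the spectral gap. For local walks in convex bodies, that gap shrinks with the dimension. We know of no earlier efficient algorithm with a dimension-free rank guarantee. The goal parallels dimension-free robust estimation [7].

Several ingredients are borrowed. Conductance above a threshold is a variant of the $s$-conductance of Lovász and Simonovits [11]. Our passage between scales is a step of the proximal sampler [10], or equivalently of stochastic localization [4, 8]. Lemma 2.4 is a form of the spectral gap and hypercontractivity of that step. The schedule in Section 5 resembles nested sampling [17]. The new ingredients are the repair step and the recursion that uses it.

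**Organization.** Section 2 collects tools, and Section 3 proves the lower bound. Section 4 constructs the chain, and Section 5 applies it. Section 6 lists open questions. Proofs omitted from the body are in the appendices.

## 2 Preliminaries

All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute. The *cost* of a procedure counts its queries and its operations on vectors in $\mathbb R^d$.

Let $\mathcal X$ be a space with a finite measure $|\cdot|$ of total mass $Z$. For a kernel $Q$, write $Q(U\to A)=\int_UQ(\omega,A)\,d\omega$. We call $Q$ *symmetric* if it is self-adjoint. Taking $M$ *lazy steps* means applying $((I+Q)/2)^M$.

**Definition 2.1.** A symmetric Markov kernel $Q$ has *conductance $\phi$ above $m$* if $Q(U\to\mathcal X\setminus U)\ge\phi|U|$ whenever $m\le|U|\le Z/2$.

**Lemma 2.2.** *Let $Q$ have conductance $\phi$ above $m>0$, and let $H$ be $M$ lazy steps of $Q$.*

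*(a) Suppose $\mu\ge m$, $|A|=gZ\ge2\mu$, and $M>128|\mathcal X\setminus A|/(\phi^2g^2\mu)$. Then $|\{H1_A\le g/4\}|<\mu$.*

*(b) If $M>1024/\phi^2$, then $H$ has conductance $1/16$ above $2m$.*

*(c) Let $\pi$ be the normalized measure. Every $w:\mathcal X\to[0,1]$ satisfies $\|Hw-\mathbb E_\pi w\|_{L^1(\pi)}\le2m/Z+2/(\phi\sqrt M)$.*

Our states are pairs $\omega=(x,v)\in\mathbb R^d\times(0,1]$. For a Gaussian $\gamma$ on $\mathbb R^d$, we also write $\gamma$ for its product with the uniform law of $v$. We write $\gamma|_U$ for $\gamma$ conditioned on $U$.

**Definition 2.3.** To *localize* $\gamma=N(y,s^2I)$ at $(x,v)$, draw $\xi\sim N(x,7s^2I)$ and set $\gamma'=N\big(y+\frac{\xi-y}8,\frac78s^2I\big)$.

If $\omega\sim\gamma$, then by Bayes' rule its law given $\gamma'$ is $\gamma'$. Hence $\mathbb E\gamma'(S)=\gamma(S)$ for every $S$. If a kernel $Q$ localizes at its input and then applies a kernel $Q_{\gamma'}$, then
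$$\langle w_1,Qw_2\rangle_\gamma=\mathbb E\langle w_1,Q_{\gamma'}w_2\rangle_{\gamma'}.\tag{1}$$
If instead $\omega\sim\gamma|_U$, the law of $\gamma'$ is reweighted by $\gamma'(U)/\gamma(U)$, and the law of $\omega$ given $\gamma'$ is $\gamma'|_U$. Writing $\mathbb E_U$ for this experiment, we have
$$\mathbb E_U\frac{\gamma'(S)}{\gamma'(U)}=\frac{\gamma(S)}{\gamma(U)}.\tag{2}$$

**Lemma 2.4.** *Let $\psi:\mathbb R^d\to(0,1]$ be log-concave, let $\mathcal E=\{(x,v):v\le\psi(x)\}$, and let $S\subseteq\mathcal E$. Put $p=\gamma(S)/\gamma(\mathcal E)$ and $h=\gamma'(S)/\gamma'(\mathcal E)$. Then*
$$\mathbb E_{\mathcal E}[h(1-h)]\ge\tfrac67p(1-p)\qquad\text{and}\qquad\mathbb E_{\mathcal E}[h^2]=O(p^{4/3}).$$

Both lemmas are proved in Appendix A.

## 3 An $\Omega(V)$ lower bound

**Theorem 3.1.** *Let $0<V\le\operatorname{vol}\mathcal B$, and let $\delta$ be small enough in terms of $d$ and $V$. For every algorithm, with any number of queries, there is an input on which its output has $\operatorname{rank}_\delta\ge V/3$ with probability at least $1/2$.*

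*Proof.* Let $K$ be the radius of a ball of volume $V$, let $c=1/(10d)$, and put
$$f_\pm(x)=\max\{\|x\|,\ (1-c)K\pm cx_1\}.$$
Both functions equal $\|x\|$ when $\|x\|\ge K$, so $\hat f(x)=\|x\|$ is a valid oracle for both. By symmetry, assume that the output satisfies $\hat x_1\ge0$ with probability at least $1/2$. On this event, $f_+(\hat x)\ge(1-c)K$. But $f_+<(1-c)K$ on $\{x_1<0,\ \|x\|<(1-c)K\}$, a set of volume at least $0.45V$. Letting $\delta\to0$ proves the claim. $\square$

## 4 A Markov chain that tolerates a constant fraction of outliers

Throughout this section, $F:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz. The oracle is $\hat F$, and $\mathcal C=\{\hat F\ne F\}$. Fix $\epsilon_0\in(0,1/2)$.

An *instance* is a triple $P=(\gamma,t,\Delta)$ with $\gamma=N(y,s^2I)$, $t\in\mathbb R$ and $\Delta>0$. It defines a softened sublevel set:
$$\psi=e^{-(F-t)_+/\Delta},\qquad\mathcal E=\{(x,v):v\le\psi(x)\},\qquad Z=\gamma(\mathcal E).$$
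Define $\hat\psi,\hat{\mathcal E},\hat Z$ in the same way from $\hat F$, and put
$$\epsilon=\gamma(\mathcal C)+\epsilon_0.$$
The sets $\mathcal E$ and $\hat{\mathcal E}$ agree on states with $x\notin\mathcal C$, so $|Z-\hat Z|\le\epsilon$. Membership in $\hat{\mathcal E}$ takes one query.

A *$D$-mixer* for $P$ is a symmetric Markov kernel on $(\hat{\mathcal E},\gamma)$ with conductance $1/16$ above $D\epsilon$. Its cost is the cost of one step. Our mixers are given $P$, $G$ and $\epsilon_0$, but not $Z$, $\hat Z$ or $\epsilon$.

**Theorem 4.1.** *Every instance has a $400$-mixer of cost $\mathrm{poly}(2+Gs/\Delta,\ \ln(2/\epsilon_0))$.*

### 4.1 The recursion

Say that $P$ has *size at most $n$* if
$$(Gs/\Delta)\sqrt{2\ln(2/\epsilon_0)}\le(8/7)^{n/2}.$$
"Mixers for size $n$" means mixers for all such instances. The following three lemmas are proved in Appendix B.

**Lemma 4.2** (Base)**.** *There are $4$-mixers for size $0$ of cost $O(1)$.*

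**Lemma 4.3** (One scale)**.** *Let $D\ge4$. Given $D$-mixers for size $n-1$ of cost $T$, there are $12D$-mixers for size $n$ of cost $O(T)$.*

**Lemma 4.4** (Repair)**.** *Let $D\ge1$ and let $k\ge1$ be an integer. Suppose we have $D$-mixers for size $n-k$, called* fine*, and $10^4D$-mixers for size $n$, called* coarse*, all of cost at most $T$. Then there are $64D$-mixers for size $n$ of cost $2^{O(k)}T$.*

*Proof of Theorem 4.1.* Let $n_0\ge1$ be the least integer bounding the size, and let $k_0$ be the least power of two with $k_0\ge n_0$. For $k\in\{\frac12,1,2,\dots,2k_0\}$ put
$$D_k=4\cdot100^{\log_2(2k_0/k)}.$$
We construct $D_k$-mixers $\mathcal M(n,k)$ for size $n$. For $n\le0$, use Lemma 4.2. For $1\le n\le n_0$ and $k\le k_0$, proceed in lexicographic order of $(n,k)$:

- Obtain $\mathcal M(n,\frac12)$ from $\mathcal M(n-1,1)$ by Lemma 4.3.
- For $k\ge1$, obtain $\mathcal M(n,k)$ by Lemma 4.4, with $\mathcal M(n-k,2k)$ fine and $\mathcal M(n,k/2)$ coarse.

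The parameters fit because $D_{k/2}=10^4D_{2k}$ and $D_k=100D_{2k}$. The index $2k_0$ occurs only with size at most $0$.

For an absolute constant $c$, the costs satisfy
$$T(n,\tfrac12)\le2^cT(n-1,1),\qquad T(n,k)\le2^{ck}\max\{T(n,k/2),\ T(n-k,2k)\}.$$
Let $T_0$ be the cost in Lemma 4.2. Substitution gives $T(n,k)\le T_02^{3cn+2ck}$ for $n\ge1$, by induction. Thus $\mathcal M(n_0,k_0)$ is a $400$-mixer of cost $2^{O(n_0)}$. $\square$

### 4.2 The repair step

We use three operations on instances:

- $\mathsf R$ (raise) replaces $t$ by $t+\Delta$.
- $\mathsf S$ (soften) replaces $\Delta$ by $2\Delta$.
- $\mathsf L$ (localize) replaces $\gamma$ by $\gamma'$.

Operations $\mathsf R$ and $\mathsf S$ enlarge both $\mathcal E$ and $\hat{\mathcal E}$, and $\mathsf L$ leaves these sets unchanged. Operations $\mathsf S$ and $\mathsf L$ lower the size by at least one, and $\mathsf R$ preserves it.

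**Lemma 4.5.** *Either $\mathsf R$ multiplies $Z$ by a factor in $[e^{1/4},e]$, or $\mathsf S$ multiplies $Z$ by a factor in $[1,8]$.*

To *climb* means to apply $\mathsf R$ when the first alternative holds, and $\mathsf S$ otherwise. Climbing appears only in the analysis. The algorithm guesses its operations at random.

A word in $\mathsf R,\mathsf S,\mathsf L$ is *complete* if it has exactly $k$ letters from $\{\mathsf S,\mathsf L\}$ and ends with one of them. The absolute constant $c_1$ and the number $M=\mathrm{poly}(k)$ below are fixed in Appendix B.

---

**Algorithm 1:** ESCAPE$(P_0,\omega)$

1. Choose a uniformly random complete word $w_1\cdots w_m$ of length at most $c_1k$.
2. For $i=1,\dots,m$, apply $w_i$ to $P_{i-1}$ to obtain $P_i$. Every localization is at the input $\omega$, with fresh noise.
3. For $i=m,m-1,\dots,0$: abort if the current state is outside $\hat{\mathcal E}(P_i)$. Otherwise take $M$ lazy steps of a mixer for $P_i$, using the fine one if $i=m$ and the coarse one if $i<m$.
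4. Return the current state.

---

**Lemma 4.6.** *Put $b=10^4$. In the setting of Lemma 4.4, let $P_0$ have size at most $n$, and let $W$ be the sub-Markov kernel of* ESCAPE*. Its adjoint $W^*$ is sub-Markov, and both cost $\mathrm{poly}(k)T$. If $\hat Z\ge4b^2D\epsilon$, then every $U\subseteq\hat{\mathcal E}$ with $16D\epsilon\le\gamma(U)\le bD\epsilon$ satisfies*
$$W(U\to\hat{\mathcal E}\setminus U)\ge2^{-O(k)}\gamma(U).$$

Thus ESCAPE handles the sets that are too small for the coarse mixer. The next procedure removes the assumption on $\hat Z$.

---

**Algorithm 2:** REPAIR$(P,\omega)$

1. Choose uniformly a word, possibly empty, with at most $100$ letters $\mathsf R$, at most $k$ letters $\mathsf S$, and no $\mathsf L$. Apply it to $P$ to obtain $P'$.
2. If the word has $k$ letters $\mathsf S$, let $Q$ be the fine mixer for $P'$. Otherwise let $Q=\frac12(\text{coarse mixer})+\frac14W+\frac14W^*$ at $P'$, where an aborted step stays at its starting state.
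3. Take $M'=2^{O(k)}$ lazy steps of $Q$ from $\omega$. Return the endpoint if it lies in $\hat{\mathcal E}(P)$, and return $\omega$ otherwise.

---

## 5 An $O(V)$-rank algorithm

We first use the chain to find and sample a softened sublevel set of prescribed mass. Keep the notation of Section 4, with $\gamma=N(0,I)$.

**Theorem 5.1.** *Let $\ell\ge1$ be an integer, let $\eta>0$ be below a small absolute constant, and suppose $\gamma(\mathcal C)\le\eta2^{-\ell}$. At cost $\mathrm{poly}(2+G/\Delta,\ell,1/\eta)$, one can compute a level $t$ and a sampler such that, with probability $0.99$:*

1. *$Z(\gamma,t,\Delta)=\big(1\pm O(\eta\ln\frac1\eta)\big)2^{-\ell}$;*
2. *each call of the sampler obeys the same cost bound, and its output is within total variation distance $O(\eta\ln\frac1\eta)$ of $\psi\,d\gamma/Z$.*

Define the *height* of $(x,v)$ as $\hat F(x)+\Delta\ln v$. Then $\hat{\mathcal E}$ consists of the states of height at most $t$. The following procedure halves its mass $\ell$ times. Its parameters and analysis are in Appendix C.

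---

**Algorithm 3:** HALVING

1. Set $t_0=\infty$. Sampler $0$ and the kernel $H_0$ both return a fresh draw from $\gamma$.
2. For $i=0,\dots,\ell-1$:
   - Let $t_{i+1}$ be the median height of $N$ independent outputs of sampler $i$. Failures count as height $\infty$.
   - Define sampler $i+1$ as follows. Call sampler $i$, and then apply $H_i$ until an application ends at height at most $t_{i+1}$. Fail if the call fails or if $r$ applications do not suffice.
   - Let $H_{i+1}$ be $M''$ lazy steps of the $400$-mixer for $(\gamma,t_{i+1},\Delta)$.
3. Return $t_\ell$ and sampler $\ell$, keeping only the $x$-coordinate and replacing failure by $0$.

---

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $f:\mathcal B\to[0,1]$ be convex, let $\operatorname{vol}\{\hat f\ne f\}\le V$, and let $\delta\in(0,1)$. In time $\mathrm{poly}(d,1/\delta)$, one can find $\hat x\in\mathcal B$ such that $\operatorname{rank}_\delta(\hat x)\le CV$ with probability at least $0.97$.*

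*Proof.* Fix a constant $\eta$ for which both errors in Theorem 5.1 are at most $0.01$, and let $C=6/\eta$. We may assume $CV<\operatorname{vol}\mathcal B$, since otherwise any output works.

Put $\rho=\delta/(8d)$ and $q(x)=(\|x\|-1+2\rho)/\rho$. Let $F=\max\{f,q\}$ on $(1-\rho)\mathcal B$, and $F=q$ elsewhere. Define $\hat F$ in the same way from $\hat f$.

Since $q\ge1$ outside $(1-\rho)\mathcal B$, we have $F=\max\{f,q\}$ throughout $\mathcal B$. So $F$ is locally convex, and hence convex. It is $1/\rho$-Lipschitz, because the subgradients of $f$ on $(1-\rho)\mathcal B$ have norm at most $1/\rho$. It equals $f$ on $(1-2\rho)\mathcal B$.

Set
$$V'=\max\{V,\ (\delta/2)^d\operatorname{vol}(\mathcal B)/(2C)\},\qquad a=(2\pi)^{-d/2}.$$
On $\mathcal B$, the density of $\gamma$ lies in $[a/\sqrt e,a]$. Let $\ell$ be the largest integer with $\eta2^{-\ell}\ge aV'$. Then $1\le\ell=O(d\log(2d/\delta))$. Apply Theorem 5.1 with $\Delta=\rho/(\ell+5)$, and draw one sample $x$. Output $\hat x=x$ if $x\in\mathcal B$, and $\hat x=0$ otherwise. In both cases $f(\hat x)\le F(x)$.

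The set $\{F>t+\rho\}$ has $\psi\,d\gamma$-mass at most $e^{-\ell-5}\le0.01Z$. So with probability at least $0.97$, both $f(\hat x)\le t+\rho$ and
$$\operatorname{vol}(\mathcal B\cap\{F\le t\})\le\sqrt e\,Z/a\le3.4V'/\eta.$$
On this event, $f(z)<f(\hat x)-\delta/2$ implies $F((1-2\rho)z)\le f(z)+2\rho\le t$. As $(1-2\rho)^d\ge3/4$, we get $\operatorname{rank}_{\delta/2}(\hat x)\le CV'$. This finishes the proof when $V'=V$.

If $V'>V$, then no $z$ has $f(z)<f(\hat x)-\delta$. Otherwise $f<f(\hat x)-\delta/2$ throughout $(1-\frac\delta2)z+\frac\delta2\mathcal B$, a set of volume $2CV'$. $\square$

**Corollary 5.3.** *Let $d\ge2$, and let $f:\mathbb R^d\to\mathbb R$ be $\alpha$-strongly convex and $\beta$-smooth. Suppose it is corrupted on a set of volume at most $V=\operatorname{vol}(K\mathcal B)$. Given a point within distance $R$ of the minimizer, one can find in time $\mathrm{poly}(d,\kappa,\log(2+R/K))$, with probability $0.95$, a point $\hat x$ with*
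$$\operatorname{vol}\{z\in\mathbb R^d:f(z)<f(\hat x)\}\le eCV.$$

The proof is in Appendix C.

## 6 Future directions

The polynomial in Theorem 5.2 has a large degree, which we have not optimized. Its dependence on $1/\delta$ comes from the softening steps, and we do not know whether $\mathrm{poly}(d,\log(1/\delta))$ queries suffice for rank $O(V)$. The chain also relies on function values outside the target sublevel set. It remains open whether a constant fraction of outliers can be tolerated with only a membership oracle and a warm start.

## References

[1] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT 2015.

[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

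[4] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.

[5] A. De, S. Khanna, H. Li, H. Nikpey. Approximate optimization of convex functions with outlier noise. NeurIPS 2021.

[6] A. De, S. Khanna, H. Li, H. Nikpey. Nearly tight bounds for discrete search under outlier noise. SOSA 2022.

[7] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.

[8] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[9] J. Gaitonde, E. Mossel. On algorithmic robustness of corrupted Markov chains. arXiv:2507.15176.

[10] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT 2021.

[11] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.

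[12] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[13] R. Paes Leme, C. Podimata, J. Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528.

[14] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[15] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS 2016.

[16] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS 2015.

[17] J. Skilling. Nested sampling for general Bayesian computation. *Bayesian Analysis*, 2006.

## A Additional preliminaries and missing proofs from Section 2

**Fact A.1** ([2])**.** *Let $g$ be a $\sigma$-Lipschitz function of a standard Gaussian vector. Then $\mathbb Ee^{\lambda(g-\mathbb Eg)}\le e^{\lambda^2\sigma^2/2}$. Each one-sided deviation by $z$ from its mean or median has probability at most $e^{-z^2/(2\sigma^2)}$. Also $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2$.*

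**Fact A.2** ([3])**.** *A probability measure with a log-concave density relative to $N(0,I)$ is the image of $N(0,I)$ under a $1$-Lipschitz map.*

**Fact A.3** ([14])**.** *Marginals of log-concave functions are log-concave.*

**Proof of Lemma 2.2.** Let
$$\mathcal D(w)=\langle w,(I-Q)w\rangle=\tfrac12\iint(w(\omega)-w(\omega'))^2\,Q(\omega,d\omega')\,d\omega.$$
Since $(1-\lambda)(\frac{1+\lambda}2)^{2M}\le1/M$ on $[-1,1]$, the spectral theorem gives $\mathcal D(Hw)\le\|w\|_2^2/M$.

(a) Put $w=H1_A$. Then $\mathcal D(w)=\mathcal D(1-w)\le|\mathcal X\setminus A|/M$. As $w\le1$ and $\int w=gZ$, we have $|\{w\ge g/2\}|\ge gZ/2\ge\mu$. Suppose also that $|\{w\le g/4\}|\ge\mu$.

One of $\{w>3g/8\}$ and $\{w<3g/8\}$ has measure at most $Z/2$. Let $h=\min\{|w-3g/8|,g/8\}$ on that set, and $h=0$ elsewhere. For $0\le z<g/8$, the set $\{h>z\}$ has measure in $[\mu,Z/2]$. Integrating the conductance bound over the level sets of $h^2$, and using Cauchy–Schwarz, gives
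$$\phi\|h\|_2^2\le\tfrac12\iint|h(\omega)^2-h(\omega')^2|\,Q(\omega,d\omega')\,d\omega\le\sqrt{2\mathcal D(h)}\,\|h\|_2.$$
Hence $\mathcal D(w)\ge\mathcal D(h)\ge\phi^2g^2\mu/128$, which contradicts the choice of $M$.

(b) For $2m\le|U|\le Z/2$, apply (a) with $A=\mathcal X\setminus U$ and $\mu=|U|/2$. Then $H1_A>1/8$ on at least half of $U$.

(c) The $L^1$ distance to the mean is at most twice the $L^1$ distance to a median. The latter equals $\int_0^1\min\{\pi(Hw>z),\pi(Hw\le z)\}\,dz$. Each integrand is at most $m/Z+Q(\{Hw>z\}\to\{Hw\le z\})/(\phi Z)$. By Cauchy–Schwarz, these flows integrate to at most $\sqrt{Z\mathcal D(Hw)}\le Z/\sqrt M$. $\square$

**Proof of Lemma 2.4.** Rescale so that $\gamma=N(0,I)$, and assume $0<p<1$. Put $\theta=\xi/7=x/7+\zeta/\sqrt7$, where $\zeta$ is standard Gaussian. By Fact A.2, $\theta$ is a $\sigma$-Lipschitz image of a standard Gaussian, with $\sigma^2=\frac1{49}+\frac17\le\frac16$.

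Given $\theta$, the state has law proportional to $e^{\langle\theta,x\rangle-\|x\|^2/14}\gamma$ on $\mathcal E$. Differentiating gives $\nabla h(\theta)=\operatorname{Cov}_\theta(1_S,x)$. Fact A.2 applies to the $x$-marginal of this law too. So for each unit vector $u$, the variable $\langle u,x\rangle$ has variance at most $1$ and centered moment generating function at most $e^{\lambda^2/2}$.

Cauchy–Schwarz now gives $\|\nabla h\|^2\le h(1-h)$, so $\operatorname{Var}h\le\frac16\mathbb Eh(1-h)$. The first claim follows from $p(1-p)=\operatorname{Var}h+\mathbb Eh(1-h)$.

For the second claim, note that $\nabla\ln h=\mathbb E_\theta[x\mid S]-\mathbb E_\theta x$. Jensen's inequality gives $he^{\lambda\langle u,\nabla\ln h\rangle}\le e^{\lambda^2/2}$ for every $\lambda$. Thus $\|\nabla\ln h\|\le\sqrt{2\ln(1/h)}$, which says that $g=\sqrt{2\ln(1/h)}$ is $1$-Lipschitz in $\theta$.

We may assume $p<1/2$. By Markov's inequality, $g$ has a median of at least $a=\sqrt{2\ln(1/(2p))}$. Therefore
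$$\mathbb Eh^2=\mathbb Ee^{-g^2}\le e^{-a^2}+\int_0^a2z\,e^{-z^2-3(a-z)^2}dz\le(1+a^2)e^{-3a^2/4}=O(p^{4/3}).\qquad\square$$

## B Missing proofs from Section 4

**Proof of Lemma 4.2.** From $(x,v)$, propose $x'\sim\gamma$ and accept with probability $\min\{1,\hat\psi(x')/\hat\psi(x)\}$. On acceptance, draw $v'$ uniformly from $(0,\hat\psi(x')]$. Accepted moves have density $1/\max\{\hat\psi(x),\hat\psi(x')\}$ with respect to $\gamma$, so the kernel is symmetric.

Let $\psi_0=\exp(\mathbb E_\gamma\ln\psi)$. By Fact A.1 and the size bound, $\hat\psi\in[\psi_0/e,e\psi_0]$ outside a set of measure at most $\epsilon$. Suppose $2\epsilon\le\gamma(U)\le\hat Z/2$. Then $\epsilon\le1/4$, so $\hat Z\ge3\psi_0/(4e)$. The flow out of $U$ is at least
$$\frac{(\gamma(U)-\epsilon)(\hat Z-\gamma(U)-\epsilon)}{e\psi_0}\ge\frac{\gamma(U)\hat Z}{8e\psi_0}=\Omega(\gamma(U)).$$
Now apply Lemma 2.2(b). $\square$

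**Proof of Lemma 4.3.** Let $Q$ localize at its input and then apply the mixer for $(\gamma',t,\Delta)$. It is symmetric by (1). Let $\gamma(U)\le\hat Z/2$ and $S=U\cap\mathcal E$. Both $S$ and $\mathcal E\setminus S$ have measure at least $\gamma(U)-\epsilon$. The parameter $\epsilon'$ of the localized instance has mean $\epsilon$. So (1) and Lemma 2.4 give
$$\begin{aligned}16\,Q(U\to\hat{\mathcal E}\setminus U)&\ge\mathbb E\min\{\gamma'(S),\gamma'(\mathcal E\setminus S)\}-(D+1)\epsilon\\&\ge Z\,\mathbb E_{\mathcal E}[h(1-h)]-(D+1)\epsilon\\&\ge\tfrac37\gamma(U)-(D+2)\epsilon.\end{aligned}$$
Thus $Q$ has conductance $1/112$ above $6D\epsilon$. Apply Lemma 2.2(b). $\square$

**Proof of Lemma 4.5.** Let $z(a)=Z(\gamma,t+a\Delta,\Delta)$, which is log-concave by Fact A.3. We always have $z(1)\le ez(0)$. If $z(1)<e^{1/4}z(0)$, then $z(a)\le e^{a/4}z(0)$ for all integers $a\ge0$. Write $\psi=e^{-\varphi}$. Considering the term $a=\lfloor\varphi\rfloor$ shows that
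$$\sqrt\psi\le\sum_{a\ge0}e^{(1-a)/2}e^{-(\varphi-a)_+}.$$
Operation $\mathsf S$ replaces $\psi$ by $\sqrt\psi$. So it multiplies $Z$ by at most $\sqrt e/(1-e^{-1/4})<8$. $\square$

**Proof of Lemma 4.6.** For a fixed word, ESCAPE is built from symmetric kernels by composition, restriction to a subset, and localization. Taking adjoints reverses compositions and commutes with the other two operations, using (1) for localization.

Thus $W^*$ runs the mixers in the order $i=0,\dots,m$, generating each next instance at the current state. It aborts if the final state is outside $\hat{\mathcal E}(P_0)$. This gives the claims about $W^*$ and the cost.

For the flow bound, let $U_0$ consist of the states of $U$ with $x\notin\mathcal C$. Then $U_0\subseteq\mathcal E(P_0)$ and $\gamma(U_0)\ge15D\epsilon$. Draw $\omega\sim\gamma|_{U_0}$, and let $\Gamma_0=\gamma,\Gamma_1,\dots,\Gamma_k$ be successive localizations at $\omega$. We use this one sequence for all words. Given $\Gamma_0,\dots,\Gamma_j$, the law of $\omega$ is $\Gamma_j|_{U_0}$.

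*Step 1: targets and traps.* A *node* is a prefix of a complete word, and it is *terminal* if it is itself complete. A node with $j$ letters $\mathsf L$ determines an instance with Gaussian $\Gamma_j$. At a node, the symbols $\gamma,Z,\hat Z,\epsilon$ refer to that instance. We put $u=\gamma(U_0)$, and let $H$ denote the $M$ lazy steps that ESCAPE takes there.

Each node has a *target* $A$ and a *trap*
$$\mathcal T=\{\omega'\in\hat{\mathcal E}:H1_A(\omega')\le1/80\}.$$
The target of the empty word is $\hat{\mathcal E}\setminus U$. The target of any other node is the set $\hat{\mathcal E}\setminus\mathcal T$ of its parent.

By induction along a complete word of length $m$, step 3 of ESCAPE takes any state outside the terminal trap into $\hat{\mathcal E}(P_0)\setminus U$ with probability at least $80^{-m-1}$.

Let $X\ge9Y\ge9$ be parameters, chosen in Step 3. A node is *healthy* if
$$\epsilon\le\frac u{2D},\qquad\hat Z\ge4bu,\qquad\gamma(A)\ge\max\Big\{\frac{\hat Z}{20},2bu\Big\},\qquad\gamma(\hat{\mathcal E}\setminus A)\le Xu.\tag{3}$$
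The empty word is healthy by the hypotheses of the lemma.

Take $M=\lceil3\cdot10^7X\rceil$. Apply Lemma 2.2(a), with $\mu=bu$ for a coarse mixer and $\mu=u/2$ for a fine one. At every healthy node,
$$\gamma(\mathcal T)\le bu\ \text{ if it is not terminal},\qquad\gamma(\mathcal T)\le u/2\ \text{ if it is terminal}.\tag{4}$$

*Step 2: healthy children.* Fix a healthy nonterminal node with Gaussian $\Gamma_j$. Primes refer to a child.

First suppose $Z\le Yu$ and the child is obtained by climbing. Then $u$ and $\epsilon$ are unchanged, and
$$\hat Z\le\hat Z'\le8Z+\epsilon\le\min\{9\hat Z,9Yu\}.$$
By (4), $\gamma(A')\ge\hat Z-bu\ge\frac34\hat Z$. So this child is healthy.

Now consider the $\mathsf L$-child, with $\gamma'=\Gamma_{j+1}$. Let $S=(\mathcal T\cup U_0)\cap\mathcal E$ and $h=\gamma'(S)/Z'$. Call $\gamma'$:

- *calm* if $\epsilon'\le u'/(2D)$;
- *light* for the node if $\gamma'(\mathcal T)\le Xu'$;
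- *good* for the node if $h\le1/(8b)$.

If all three hold, the child is healthy. Indeed, $\epsilon'\le u'\le Z'/(8b)$, so $\hat Z'\ge\frac78Z'\ge7bu'$. Also $\gamma'(\mathcal T)\le\gamma'(S)+\epsilon'\le Z'/4\le\hat Z'/2$. Since $A'=\hat{\mathcal E}\setminus\mathcal T$, all of (3) follows.

Condition on $\Gamma_0,\dots,\Gamma_j$. By (2), (4) and Markov's inequality,
$$\Pr[\text{not light}]\le b/X.\tag{5}$$
Relative to its law under $\mathbb E_{\mathcal E}$, the law of $\gamma'$ has density $(Z/u)(u'/Z')\le(Z/u)h$. As $\gamma(S)\le(b+1)u$, Lemma 2.4 gives an absolute constant $c_0\ge1$ with
$$\Pr[\text{not good}]\le8b\,\frac Zu\,\mathbb E_{\mathcal E}[h^2]\le c_0(u/Z)^{1/3}.\tag{6}$$

*Step 3: a short healthy word exists.* Set
$$Y=(100c_0k)^3,\qquad J=k+4\ln Y+2,\qquad X=9Y+100kJb.$$
We construct a word in rounds, starting from the empty word and stopping at a terminal node.

Round $j$ starts at a healthy nonterminal node with Gaussian $\Gamma_j$. List this node and those reached by climbing from it, up to the first one that is terminal or has $Z>Yu$. By Step 2, all listed nodes are healthy. The list depends only on $\Gamma_0,\dots,\Gamma_j$. It has at most $J$ nodes, because $Z\ge u$ and each $\mathsf R$ multiplies $Z$ by at least $e^{1/4}$.

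Now reveal $\Gamma_{j+1}$ and use the first rule that applies:

1. If it is not calm, or is not light for some nonterminal listed node, fail.
2. If it is good for some nonterminal listed node, move to the $\mathsf L$-child of the first such node.
3. If the last listed node is terminal, move to it.
4. Otherwise, fail.

There are at most $k$ rounds. If none fails, every prefix of the resulting word is healthy.

By (2), the ratio $(\Gamma_j(\mathcal C)+\epsilon_0)/\Gamma_j(U_0)$ is a nonnegative martingale, with initial value at most $1/(15D)$. By Doob's maximal inequality, all the $\Gamma_j$ are calm except with probability at most $2/15$. By (5) and (6), all other failures have total probability at most
$$k\big(Jb/X+c_0Y^{-1/3}\big)\le1/50.$$

It remains to bound the length. Suppose a round appends more than $q$ letters $\mathsf R$. Then $\Gamma_{j+1}$ was not good for the first listed node reached after $q$ such letters, and that node has $Z\ge e^{q/4}u$. By (6), this has conditional probability at most $c_0e^{-q/12}$. Summing over $q$ and the rounds, the expected total number of letters $\mathsf R$ is at most $13c_0k$.

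Put $c_1=\lceil52c_0\rceil+1$. The length then exceeds $c_1k$ with probability at most $1/4$. Since $\frac2{15}+\frac1{50}+\frac14<\frac12$, with probability at least $1/2$ some complete word of length at most $c_1k$ has all its prefixes healthy.

*Step 4: guessing the word.* There are at most $3^{c_1k+1}$ candidate words. So some fixed word $w$ has all its prefixes healthy with probability at least $\frac123^{-c_1k-1}$.

This event depends only on the Gaussians that $w$ uses. Given those Gaussians, $\omega$ is distributed as the terminal Gaussian conditioned on $U_0$. By (4), it avoids the terminal trap with probability at least $1/2$. ESCAPE chooses $w$ independently, with probability at least $3^{-c_1k-1}$. Hence
$$W(U\to\hat{\mathcal E}(P_0)\setminus U)\ge\tfrac14\,(9\cdot80)^{-c_1k-1}\,\Gamma_0(U_0).$$
Finally, $\Gamma_0(U_0)\ge\Gamma_0(U)/2$. $\square$

**Proof of Lemma 4.4.** REPAIR is symmetric and costs $2^{O(k)}T$. Call an instance *large* if $\hat Z\ge4b^2D\epsilon$.

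The kernel $Q$ in step 2 has conductance $2^{-O(k)}$ above $16D\epsilon$ in each of two cases. The first is that the word has $k$ letters $\mathsf S$, so that $Q$ is a fine mixer. The second is that $P'$ is large and $Q$ is the mixture. Then Lemma 4.6 handles the sets of measure at most $bD\epsilon$, and the coarse mixer handles the rest.

Let $32D\epsilon\le\gamma(U)\le\hat Z(P)/2$. If $P$ is large, the empty word gives flow at least $\gamma(U)/16$, by Lemma 2.2(b).

Otherwise, climb from $P$ until the instance is large or $k$ letters $\mathsf S$ have been used. Initially $Z\ge63D\epsilon$, and before each step $Z\le(4b^2+1)D\epsilon$. So fewer than $100$ letters $\mathsf R$ are used, and the final instance has $\hat Z(P')=O(D\epsilon)$.

Apply Lemma 2.2(a) on $\hat{\mathcal E}(P')$, with $A=\hat{\mathcal E}(P)\setminus U$ and $\mu=\gamma(U)/2$. Here $g=\Omega(1)$ and $\hat Z(P')=O(\mu)$. So for a suitable $M'=2^{O(k)}$, this word gives flow $\Omega(\gamma(U))$ from $U$ to $A$.

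There are $2^{O(k)}$ words, so REPAIR has conductance $2^{-O(k)}$ above $32D\epsilon$. Lemma 2.2(b) turns it into a $64D$-mixer. $\square$

## C Missing proofs from Section 5

**Proof of Theorem 5.1.** Take
$$\epsilon_0=\eta2^{-\ell},\qquad M''=\lceil(32\ell^3/\eta)^2\rceil,\qquad r=\lceil4\ln(\ell^3/\eta)\rceil.$$
Let $\hat Z_i$ be the mass of the states of height at most $t_i$, and let $\pi_i$ be $\gamma$ conditioned on those states. Let $e_i$ be the total variation distance between sampler $i$ and $\pi_i$. Then $\hat Z_0=1$ and $e_0=0$.

Heights have no atoms under $\pi_i$. An empirical distribution function from $N$ samples has uniform error more than $z$ with probability at most $2e^{-2Nz^2}$ [12]. So for $N=\mathrm{poly}(\ell/\eta)$, with probability $0.99$ every stage satisfies
$$|\hat Z_{i+1}/\hat Z_i-\tfrac12|\le e_i+\eta/\ell.\tag{7}$$

Suppose $\hat Z_i\ge2^{-i-1}$ and $\hat Z_{i+1}/\hat Z_i\ge1/4$. As $\epsilon\le2\epsilon_0$, Lemma 2.2(c) shows that $H_i$ maps any $[0,1]$-valued function to within
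$$\zeta_i=3200\,\eta\,2^{i-\ell}+\eta/\ell^3$$
of its mean in $L^1(\pi_i)$.

Start the repeated applications of $H_i$ from $\pi_i$. Before each application, the runs that have not stopped have density at most $1$ with respect to $\pi_i$. Their total mass $q_j$ therefore satisfies $q_{j+1}\le\frac34q_j+\zeta_i$. After $r_i=\lceil4\ln(1/\zeta_i)\rceil\le r$ applications, it is at most $5\zeta_i$. The measure of the runs that stop at any one application is within $\zeta_i$, in $L^1$, of a multiple of $\pi_{i+1}$. Hence
$$e_{i+1}\le e_i+(r_i+5)\zeta_i.\tag{8}$$

By subadditivity of $z\ln(1/z)$,
$$\sum_{i<\ell}(\ell-i)(r_i+5)\zeta_i=O(\eta\ln(1/\eta)).$$
So, as long as (8) holds, the partial sums of the $e_i$ are $O(\eta\ln\frac1\eta)$. Then (7) gives $\hat Z_i=(1\pm O(\eta\ln\frac1\eta))2^{-i}$. For small $\eta$, this verifies the two suppositions at every stage, by induction.

Finally, passing from $\hat{\mathcal E}$ to $\mathcal E$ changes the mass by a factor $1\pm O(\eta)$, and the conditioned law by $O(\eta)$ in total variation. The cost bound follows from Theorem 4.1. $\square$

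**Proof of Corollary 5.3.** By [5, Theorem 4.2], we can find a point within $10^4\kappa K$ of the minimizer $x^*$, with probability $0.99$ and in the stated time. Let $\mathcal B'$ be the ball of radius $R'=10^5C\kappa K$ around it.

On $\mathcal B'$, the values of $f$ lie in $[f^*,f^*+\Lambda]$, where $f^*=f(x^*)$ and $\Lambda=2\beta R'^2$. With probability $0.99$, a uniformly random query in $\mathcal B'$ returns a value $a$ in this interval. Apply Theorem 5.2, after rescaling, to $(f-a+\Lambda)/(2\Lambda)$ with $\delta=\alpha K^2/(4d\Lambda)$. Putting $h=f(\hat x)-f^*-\alpha K^2/(2d)$, we obtain
$$\operatorname{vol}(\mathcal B'\cap\{f<f^*+h\})\le CV.$$

If $h\le\alpha K^2/2$, strong convexity places $\{f<f(\hat x)\}$ in a ball of radius $K\sqrt{1+1/d}$. Its volume is then at most $\sqrt e\,V$.

Suppose instead that $h>\alpha K^2/2$. By smoothness, the displayed set contains an open ball of radius $\min\{\sqrt{2h/\beta},R'/2\}$. The volume bound forces $\sqrt{2h/\beta}\le CK$. By strong convexity, $\{f<f^*+h\}$ lies within $C\sqrt\kappa K$ of $x^*$, and hence inside $\mathcal B'$. Since $f(\hat x)-f^*\le(1+1/d)h$, convexity gives
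$$\operatorname{vol}\{f<f(\hat x)\}\le(1+1/d)^d\,CV\le eCV.\qquad\square$$
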